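# Admissibility and the Choice of Coordinates for James-Stein Type Predictors in Multivariate Mixed Linear Models

Claude

*Autonomous unpublished manuscript*

The normal multivariate mixed linear model with equal replications is considered, with $p\ge2$ responses and $m\ge p+2$ between-area degrees of freedom. Two James-Stein type predictors, based on Bartlett's decompositions of the between-area matrix $W$ and of the within-area matrix $S$, are known to improve on the crude Efron-Morris predictor. Both depend on a coordinate system. This paper asks whether the dependence can be removed, and whether the system can be chosen from the data. The first predictor is shown to be admissible among those whose shrinkage matrix is $S$ times a function of $W$, and all nonincreasing nonnegative constants giving this property are found. No predictor of any form is as good as its versions in two inequivalent coordinate systems, and no orthogonally equivariant predictor is as good as either James-Stein type predictor. Nevertheless, both retain their improvement, also under fixed effects, when the system is selected from any compact set by *minimizing* a pseudo-marginal density. For the first predictor with $p=2$, maximizing that density is shown to lose the improvement.

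*Key words and phrases:* Multivariate mixed linear model, small area estimation, Bartlett's decomposition, admissibility, Blyth's method, precision matrix, orthogonal equivariance, ordering of variables.

*AMS subject classifications:* Primary 62C15, 62H12, Secondary 62J07, 62C20.

## 1 Introduction

Estimators based on Bartlett's decomposition are usually regarded as a first step. The covariance estimator of James and Stein (1961) depends on the order of the variables, and under Stein's loss it is dominated by the orthogonally equivariant estimators of Stein (1977), Takemura (1984) and Dey and Srinivasan (1985). In that problem, removing the coordinate system lowers the risk.

Kubokawa and Srivastava (1999), hereafter KS, reduced the prediction of multivariate small area means to the estimation of a ratio of covariance matrices. They proposed two James-Stein type estimators of the ratio, together with Stein type and Efron-Morris type ones. They observed that the risks of the James-Stein type estimators change with the coordinate system, and reported finding no orthogonally equivariant improvement on them. Their later paper (2002) concentrates on scale equivariant estimators.

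Since the risk depends on the coordinate system, some systems are better than others, and the best one is unknown. We ask whether a predictor can do as well as the best system, or even as well as two given systems. If not, is it safe to let the data choose?

The first question leads to a matrix-valued risk, of the kind studied for a normal mean matrix by Abu-Shanab, Kent and Strawderman (2012) and Matsuda and Strawderman (2022). Their results concern dominance and minimaxity, whereas we need admissibility. Sheena and Takemura (2009) proved admissibility of an estimator of the eigenvalues of a covariance matrix, and Maruyama and Strawderman (2020) proved admissibility within an equivariant class for a mean vector. We know of no earlier admissibility result for Bartlett type estimators in this problem. As for the second question, Kang and Deng (2018) combined several orderings in sparse covariance estimation, and Besson (2025) used pivoting in the singular case. Our aim is exact dominance.

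Section 2 specifies the problem, with $p\ge2$ and $m\ge p+2$ throughout. In Section 3, the first James-Stein type estimator is shown to be admissible among estimators of the form $S$ times a function of $W$. So is the corresponding Efron-Morris type estimator, while the Stein type estimator is not. In Section 4, we deduce that no predictor, of that form or otherwise, matches the first James-Stein type estimator in two inequivalent systems. We also show that the orthogonally equivariant improvements sought by KS exist for neither James-Stein type estimator. Section 5 gives a data-based choice of the system that preserves dominance over the crude estimator. The Stein type estimators of KS turn out to be special cases.

## 2 The Model and the Estimators

Consider the model
$$y_{ij}=\beta b_i+\alpha_i+\epsilon_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,r,$$
where the $\alpha_i\sim\mathcal N_p(0,\Sigma_A)$ and $\epsilon_{ij}\sim\mathcal N_p(0,\Sigma)$ are independent. The matrices $\beta$, $\Sigma>0$ and $\Sigma_A>0$ are unknown. A *predictor* $\widehat\Theta$ is any measurable function of the data. It predicts the matrix $\Theta$ with columns $\beta b_i+\alpha_i$, and has risk
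$$R_m(\widehat\Theta)=E[\operatorname{tr}(\widehat\Theta-\Theta)'\Sigma^{-1}(\widehat\Theta-\Theta)].$$
"As good as" means having no larger risk at every parameter value.

Let $q_1$ be the rank of $(b_1,\dots,b_k)$, and put
$$m=k-q_1,\quad n=k(r-1),\quad N=n+p+1,\quad \Sigma_2=\Sigma+r\Sigma_A,\quad \Omega=\Sigma_2^{-1},\quad \Delta=\Sigma\Omega.$$
We assume that $p\ge2$, $m\ge p+2$ and $r\ge2$, so that $n\ge p+2$.

Let $(Q_0,Q_1)$ be an orthogonal matrix such that the columns of $Q_0$ span the row space of $(b_1,\dots,b_k)$. With $\overline Y$ the matrix of area means, put $Y_0=\sqrt r\,\overline YQ_0$, $Z=\sqrt r\,\overline YQ_1$ and $W=ZZ'$. The $m$ columns of $Z$ are independent $\mathcal N_p(0,\Sigma_2)$. The within-area matrix of sums of squares $S\sim\mathcal W_p(\Sigma,n)$ is independent of $(Y_0,Z)$.

We identify an estimator $\widehat\Delta(S,W)$ with the predictor $\overline Y-r^{-1/2}\widehat\Delta ZQ_1'$. By (2.5) of KS,
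$$rR_m=R(\widehat\Delta)+pk-m\operatorname{tr}\Delta,\qquad R(\widehat\Delta)=E[\operatorname{tr}(\widehat\Delta-\Delta)'\Sigma^{-1}(\widehat\Delta-\Delta)W].\tag{2.1}$$

Let $\mathcal C$ be the class of estimators $S\Phi(W)/N$, where $\Phi$ is any measurable $p\times p$ matrix function. Since $E[S\Sigma^{-1}S]=nN\Sigma$, their risk is
$$R=\frac{(p+1)m}{N}\operatorname{tr}\Delta+\frac nN\operatorname{tr}\Sigma\,\mathbf R(\Phi,\Omega),\qquad \mathbf R(\Phi,\Omega)=E[(\Phi-\Omega)W(\Phi-\Omega)'].\tag{2.2}$$
For fixed $\Omega$, every sufficiently small $\Sigma>0$ is allowed. Comparing risks within $\mathcal C$ therefore amounts to comparing the matrices $\mathbf R$ in the nonnegative definite order. The crude estimator $\widehat\Delta_0$ has $\Phi=(m-p-1)W^{-1}$ and $\mathbf R=(p+1)\Omega$.

A *coordinate system* is a nonsingular matrix $A$, representing the responses $A'y_{ij}$. Two systems $A$ and $B$ are *equivalent* if $A^{-1}B$ is upper triangular. Let $A_i$ consist of the first $i$ columns of $A$, and put
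$$V_i=A_i(A_i'WA_i)^{-1}A_i',\qquad V_0=0.$$
For constants $c_1,\dots,c_p$, let $c_{p+1}=0$, $w_i=c_i-c_{i+1}$ and
$$\Phi_c=\sum_{i=1}^pc_i(V_i-V_{i-1})=\sum_{i=1}^pw_iV_i.$$
When $A=I$, this is $T'^{-1}\operatorname{diag}(c_i)T^{-1}$, where $W=TT'$ is Bartlett's decomposition. The first James-Stein type estimator $\widehat\Delta_1^{JS}(A)$ is $S\Phi_c/N$ with $c_i=m-i-1$. We omit $A$ when $A=I$.

For a $p\times m$ matrix function $F(Z)$, let $\operatorname{div}F$ have $(a,b)$ element $\sum_l\partial F_{bl}/\partial z_{al}$. If $Z$ has mean $\mu$ and independent normal columns with covariance $C$, Stein's identity reads
$$E[(Z-\mu)F']=C\,E[\operatorname{div}F].$$
The formula $\operatorname{div}(W^{-1}Z)=(m-p-1)W^{-1}$ (see Matsuda and Strawderman (2022)), applied to $A_i'Z$, gives $\operatorname{div}(V_iZ)=(m-i-1)V_i$. Also $V_iWV_j=V_{\min(i,j)}$. Summation by parts now yields the following.

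**Proposition 1.** *For any real constants, $m\Omega-\mathbf R(\Phi_c,\Omega)=E[G]$, where*
$$G=2\operatorname{div}(\Phi_cZ)-\Phi_cW\Phi_c=\sum_{i=1}^pg_i(V_i-V_{i-1}),\qquad g_i=2(m-i-1)c_i-c_i^2-2\sum_{j>i}c_j.$$
*For $c_i=m-i-1$, this is $G=(m-p-1)^2W^{-1}+\sum_{i<p}V_i$.*

**Remark 1.** Formulas (3.6) and (3.7) of KS have $c_{i+1}$ in place of $\sum_{j>i}c_j$, which needs correction for $p\ge3$. Their conclusion that $\widehat\Delta_1^{JS}$ dominates $\widehat\Delta_0$ is unaffected.

For the second type, write $A'SA=UU'$ with $U$ lower triangular. Put
$$N_i=n+p+3-2i,\qquad d_i=\Big(1-\sum_{j<i}d_j\Big)\Big/N_i,\qquad \eta_i=N_id_i^2.$$
Both $d_i$ and $\eta_i$ increase strictly from $d_1=\eta_1=1/N$. Define
$$\widehat\Sigma_A=A'^{-1}U\operatorname{diag}(d_i)U'A^{-1},\qquad \Xi_A=A'^{-1}U\operatorname{diag}(\eta_i-1/N)U'A^{-1},$$
and $\widehat\Delta_2^{JS}(A)=(m-p-1)\widehat\Sigma_AW^{-1}$. In matrix form, Proposition 2 of KS states that
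$$E[2\widehat\Sigma_A-\widehat\Sigma_A\Sigma^{-1}\widehat\Sigma_A]=E[S/N+\Xi_A].\tag{2.3}$$
Hence $R(\widehat\Delta_0)-R(\widehat\Delta_2^{JS}(A))=(m-p-1)\operatorname{tr}\Omega E[\Xi_A]$.

## 3 Admissibility of James-Stein Type Estimators

### 3.1 The admissible constants

For a vector $a\ne0$, consider estimating $\Omega a$ by $f(W)$, where $\Omega$ ranges over all positive definite matrices. The risk is
$$R_a(f,\Omega)=E\|f-\Omega a\|_W^2,\qquad \|x\|_W^2=x'Wx.$$
Note that $a'\mathbf R(\Phi,\Omega)a=R_a(\Phi'a,\Omega)$. The next result is the basis of Sections 3 and 4.

**Proposition 2.** *Suppose that $c_1\ge\dots\ge c_p\ge0$ and*
$$c_1=m-2,\qquad c_i\le m-i-1\quad(i=2,\dots,p).\tag{3.1}$$
*Let $a$ not be orthogonal to the first column of $A$. If $R_a(f,\Omega)\le R_a(\Phi_ca,\Omega)$ for all $\Omega$, then $f=\Phi_ca$ almost everywhere.*

Applying this to $p$ linearly independent vectors $a$ shows that any member of $\mathcal C$ as good as $S\Phi_c/N$ equals it almost everywhere.

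Conversely, if $c_1\ne m-2$, replacing $c_1$ by $m-2$ raises $g_1$. If $c_i>m-i-1$, replacing $c_i$ by $m-i-1$ raises $g_1,\dots,g_i$. The other $g_j$ are unchanged, so that Proposition 1 gives an improvement in both cases. We get

**Corollary 1.** *Let $c_1\ge\dots\ge c_p\ge0$. The estimator $S\Phi_c/N$ is admissible in $\mathcal C$ if and only if (3.1) holds. In particular, $\widehat\Delta_1^{JS}(A)$ is admissible in $\mathcal C$.*

Thus the constants that KS proposed as a reasonable choice are the largest admissible ones.

### 3.2 Orthogonally equivariant estimators

Write $W=\Gamma\operatorname{diag}(x_i)\Gamma'$ with $\Gamma$ orthogonal and $x_1\ge\dots\ge x_p$. The estimators $\widehat\Delta_1^{EM}$ and $\widehat\Delta_1^S$ of KS are the members of $\mathcal C$ given by
$$\Phi^{EM}=(m-p-1)W^{-1}+\frac{p-1}{\operatorname{tr}W}I,\qquad \Phi^S=\Gamma\operatorname{diag}\Big(\frac{m-i-1}{x_i}\Big)\Gamma'.$$

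**Proposition 3.** *(1) The conclusion of Proposition 2 holds for $\Phi^{EM}a$ for every $a\neq0$. Hence $\widehat\Delta_1^{EM}$ is admissible in $\mathcal C$.*

*(2) The estimator $\widehat\Delta_1^S$ is inadmissible in $\mathcal C$.*

### 3.3 Proofs

We use the method of Blyth (1951); see also Brown (1971) and Brown and Hwang (1982). The difficulty is that the marginal density is singular along $p$ nested subspaces. For $c_i=m-i-1$, every one of these singularities lies on the boundary of admissibility. We therefore use $p$ cutoff functions and remove them at very different rates. Below, $C$ denotes constants that do not depend on the cutoffs.

**Proof of Proposition 2.** A change of coordinates gives $A=I$ and $a_1\ne0$. For nonsingular lower triangular $L$, we have $\Phi_c(LWL')=L'^{-1}\Phi_c(W)L^{-1}$. Taking $L^{-1}=(a,e_2,\dots,e_p)$ reduces the problem to $a=e_1$.

Let $y'$ be the first row of $Z$. Let $X_i$ consist of rows $2,\dots,i$, and put $X=X_p$. Let $\widehat\gamma_i$ minimize $|y-X_i'\gamma|^2$ over $\gamma\in\mathbb R^{i-1}$, with minimum $\rho_i$, so that $\rho_1=|y|^2$. Put $v_i=(1,-\widehat\gamma_i',0')'$ and $\mathcal I=\{i:w_i>0\}$. By (3.1), $1\in\mathcal I$. We have
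$$f_0:=\Phi_ce_1=\sum_{i\in\mathcal I}\frac{w_i}{\rho_i}v_i,\qquad \|v_i\|_W^2=\rho_i.$$

*Step 1: the prior.* For $i\in\mathcal I$, take $s_i>0$ and $\gamma_i\in\mathbb R^{i-1}$. Put $u_i=(1,-\gamma_i',0')'$ and
$$\Omega=\sum_{i\in\mathcal I}s_iu_iu_i'+\operatorname{diag}(0,1,\dots,1)>0.\tag{3.2}$$
For $0<\varepsilon_i\le1$, let $h_i(s)=\exp(-\varepsilon_i|\log s|)$ and
$$d\pi=|\Omega|^{-m/2}\prod_{i\in\mathcal I}s_i^{(w_i+i-1)/2-1}h_i(s_i)\,ds_i\,d\gamma_i.$$
Integrating first over the $\gamma_i$ and then over the $s_i$, we find the marginal density of $Z$:
$$M=K(X)\prod_{i\in\mathcal I}\rho_i^{-w_i/2}H_i(\rho_i),$$
where
$$H_i(\rho)=E\,h_i(\chi^2_{w_i}/\rho),\qquad K(X)=Ce^{-\operatorname{tr}XX'/2}\prod_{i\in\mathcal I,\ i>1}|X_iX_i'|^{-1/2}.$$

The function $K$ is integrable. Indeed, for standard normal $X$, the determinant $|X_iX_i'|$ is the product of independent $\chi^2_{m-j+1}$ variables over $j<i$. The $j$-th variable occurs with a negative power of size at most $(p-j)/2<(m-j+1)/2$.

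The definition of $h_i$ gives
$$0<H_i\le1,\qquad |\rho H_i'(\rho)/H_i(\rho)|\le\varepsilon_i,\qquad \int_0^\infty H_i(\rho)\frac{d\rho}\rho=\frac2{\varepsilon_i},\tag{3.3}$$
and $H_i\uparrow1$ as $\varepsilon_i\downarrow0$.

Since $\Omega e_1=\sum s_iu_i$, its posterior mean is $f_\pi=\sum\widehat s_iv_i$, where
$$\widehat s_i=E[s_i\mid Z]=\frac{w_i}{\rho_i}-\frac{2H_i'(\rho_i)}{H_i(\rho_i)},\qquad \Big|\widehat s_i-\frac{w_i}{\rho_i}\Big|\le\frac{2\varepsilon_i}{\rho_i}.\tag{3.4}$$

*Step 2: an integral bound.* We claim that, for $l\in\mathcal I$,
$$J_l:=\int\rho_l^{-1}M\,dZ\le\frac C{\varepsilon_1\cdots\varepsilon_l}.\tag{3.5}$$
Fix $X$ of full rank. In a suitable orthonormal basis, $\rho_i=y_i^2+\dots+y_m^2$. Put $\xi_i=\rho_i/\rho_{i-1}$ and $\kappa_i=m-i-1-c_i\ge0$. Polar coordinates and the equality $c_1=m-2$ transform $\rho_l^{-1}\prod_i\rho_i^{-w_i/2}\,dy$ into
$$C\,\frac{d\rho_1}{\rho_1}\prod_{i=2}^p\xi_i^{\kappa_i/2-1\{i\le l\}}(1-\xi_i)^{-1/2}\,d\xi_i,\qquad 0<\xi_i<1.\tag{3.6}$$
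Integrate over $\xi_p,\dots,\xi_2$ in this order.

- If $i>l$, the bound $H_i\le1$ gives a constant.
- If $i\le l$ and $i\notin\mathcal I$, then $c_i=c_{i+1}\le m-i-2$. Hence $\kappa_i\ge1$, and again we get a constant.
- If $i\le l$ and $i\in\mathcal I$, split the interval at $1/2$. By (3.3), $\int_0^1H_i(\rho_{i-1}\xi)\xi^{-1}(1-\xi)^{-1/2}d\xi\le C/\varepsilon_i$, uniformly in $\rho_{i-1}$.

The last integral is $\int H_1(\rho_1)\,d\rho_1/\rho_1=2/\varepsilon_1$. Integrating $K$ then proves (3.5).

*Step 3: comparison of Bayes risks.* The estimator $0$ has risk $m\Omega_{11}$, and
$$\int\Omega_{11}\,d\pi=\sum_{i\in\mathcal I}\int\widehat s_iM\,dZ<\infty$$
by (3.4) and (3.5). So the Bayes risk $b_\pi$ is finite, and for every $f$,
$$\int R_{e_1}(f,\Omega)\,d\pi=b_\pi+\int\|f-f_\pi\|_W^2M\,dZ.\tag{3.7}$$
Take $\varepsilon_i=\varepsilon^{2^{i-1}}$, so that $\varepsilon_l/(\varepsilon_1\cdots\varepsilon_{l-1})=\varepsilon$ for every $l$. Then
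$$\int\|f_0-f_\pi\|_W^2M\,dZ\le4p\sum_{l\in\mathcal I}\varepsilon_l^2J_l\le C\varepsilon.$$
If $f$ is as good as $f_0$, then (3.7) gives the same bound for $f-f_\pi$. Therefore $\int\|f-f_0\|_W^2M\,dZ\le4C\varepsilon$. As $\varepsilon\downarrow0$, the density $M$ increases to a positive function, and so $f=f_0$ almost everywhere. □

**Proof of Proposition 3.** (1) By orthogonal equivariance, take $a=e_1$. Repeat the preceding proof with $c_1=m-2$ and $c_2=\dots=c_p=m-p-1$, but replace the term $s_1e_1e_1'$ in (3.2) by $s_1I$.

In $M$ and in (3.4), this replaces $\rho_1$ by $\operatorname{tr}W=\rho_1+\tau$, where $\tau=\operatorname{tr}XX'$. The role of $f_0$ is now played by $\Phi^{EM}e_1$, and the error bound $2\varepsilon_1/\rho_1$ remains valid. Only the last integral of Step 2 changes. Splitting it at $\rho=\tau$, we obtain
$$\int_0^\infty\Big(\frac\rho{\rho+\tau}\Big)^{w_1/2}H_1(\rho+\tau)\frac{d\rho}\rho\le\frac2{w_1}+\frac4{\varepsilon_1}.$$
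Thus (3.5) and Step 3 still hold.

(2) The idea of removing the discontinuity at equal eigenvalues comes from Sheena and Takemura (1992). Let $\bar c$ be the average of the $c_i=m-i-1$, and put $D=\Gamma\operatorname{diag}(c_i-\bar c)\Gamma'$. On the event $\mathcal K=\{x_1\le(1+\varepsilon)x_p\}$, replace $\Phi^S$ by $\bar cW^{-1}$. This lowers the matrix loss by
$$(D^2+2\bar cD)W^{-1}-D\Omega-\Omega D.\tag{3.8}$$

By scale equivariance, assume that $\operatorname{tr}\Omega=1$. The matrix $B=pW/\operatorname{tr}W$ has density proportional to $|B|^{(m-p-1)/2}(\operatorname{tr}\Omega B)^{-mp/2}$, and
$$E[W^{-1}\mid B]=B^{-1}\operatorname{tr}(\Omega B)/(mp-2).$$
On $\mathcal K$, we have $B=I+O(\varepsilon)$ and $\operatorname{tr}\Omega B=1+O(\varepsilon)$, uniformly in $\Omega$. Given $\mathcal K$, the law of $B$ thus has density $1+O(\varepsilon)$ relative to an orthogonally invariant law. Since $\operatorname{tr}D=0$, the conditional mean of (3.8) is
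$$\frac{\sum_i(c_i-\bar c)^2}{p(mp-2)}\,I+O(\varepsilon),$$
uniformly in $\Omega$. For small $\varepsilon$, this is positive definite for every $\Omega$. □

## 4 Nonexistence of Coordinate-Free Improvements

Although Section 3 concerns the class $\mathcal C$, it has consequences for all predictors.

### 4.1 The estimator $\widehat\Delta_1^{JS}$

**Proposition 4.** *Let $\widehat\Delta^*$ be $\widehat\Delta_1^{EM}$ or any of the admissible estimators in Corollary 1. Let $\widehat\Delta\in\mathcal C$ have finite risk. If some predictor is as good as both $\widehat\Delta^*$ and $\widehat\Delta$, then $\widehat\Delta^*$ itself is as good as $\widehat\Delta$.*

Suppose that both estimators are of the kind allowed for $\widehat\Delta^*$, and that some predictor is as good as both. By Section 3, their functions $\Phi$ agree almost everywhere, and hence everywhere by continuity.

At $W=I$, the function $\Phi$ of $\widehat\Delta_1^{JS}(A)$ has distinct eigenvalues, and its eigenvectors determine $A$ up to equivalence. At the same point, $\Phi^{EM}$ is a multiple of $I$.

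Finally, say that a predictor is *equivariant under $L$* if replacing every $y_{ij}$ by $Ly_{ij}$ replaces $\widehat\Theta$ by $L\widehat\Theta$. If such a predictor is as good as $\widehat\Delta_1^{JS}$, then by invariance of the loss it is also as good as $\widehat\Delta_1^{JS}(L')$. We get

**Corollary 2.** *(1) If $A$ and $B$ are inequivalent, no predictor is as good as both $\widehat\Delta_1^{JS}(A)$ and $\widehat\Delta_1^{JS}(B)$.*

*(2) No predictor is as good as both $\widehat\Delta_1^{JS}$ and $\widehat\Delta_1^{EM}$.*

*(3) If $L$ is nonsingular and not lower triangular, no predictor equivariant under $L$ is as good as $\widehat\Delta_1^{JS}$.*

Part (3) rules out all orthogonally equivariant predictors. It even rules out every predictor that treats two of the responses symmetrically.

### 4.2 The estimator $\widehat\Delta_2^{JS}$

**Proposition 5.** *No orthogonally equivariant predictor is as good as $\widehat\Delta_2^{JS}$.*

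### 4.3 Proofs

We first record a standard compactness fact. It applies both to $R$ and to $R_a$.

**Lemma 1.** *Suppose that a sequence of estimators has risks whose upper limit is at most a finite function $b$ at every point of a given parameter set. Then some estimator has risk at most $b$ on that set.*

**Proof.** The risk at one fixed parameter is a squared distance in a Hilbert space, and a tail of the sequence is bounded in that space. By weak compactness and Mazur's lemma, we can choose convex combinations of ever later terms that converge in norm and almost everywhere. All the sampling distributions are mutually absolutely continuous. Convexity and Fatou's lemma therefore bound the risk of the limit at every parameter. □

**Lemma 2.** *Let $\mathbf R_1(\Omega)$ and $\mathbf R_2(\Omega)$ be finite symmetric matrix functions. Suppose that a predictor satisfies, at all parameter values and for $j=1,2$,*
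$$rR_m-pk+m\operatorname{tr}\Delta\le b_j(\Sigma,\Omega):=\frac{(p+1)m}N\operatorname{tr}\Delta+\frac nN\operatorname{tr}\Sigma\,\mathbf R_j(\Omega).$$
*Then for each $a\neq0$ there is an $f(W)$ such that $R_a(f,\Omega)\le a'\mathbf R_j(\Omega)a$ for all $\Omega>0$ and $j=1,2$.*

**Proof.** Put $b=\min(b_1,b_2)$ and $\|F\|^2=\operatorname{tr}F'\Sigma^{-1}F$.

*Step 1: removing $\beta$.* Write $\sqrt r\,\widehat\Theta(Q_0,Q_1)=(Y_0-F_0,\,Z-F_1)$. The mean of $Y_0$ is an unrestricted $p\times q_1$ matrix. For $tI>\Sigma_2$, give its columns independent $\mathcal N_p(0,tI-\Sigma_2)$ priors. The columns of $Y_0$ are then $\mathcal N_p(0,tI)$, whatever the covariance parameters.

Given the data, the columns of $\sqrt r\,\Theta Q_0$ have covariance $\Sigma-\Sigma^2/t$. The matrix $\sqrt r\,\Theta Q_1$ has conditional mean $Z-\Delta Z$ and column covariance $\Sigma-\Sigma\Omega\Sigma$. Averaging the assumed inequality over the prior gives
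$$E\|F_1-\Delta Z\|^2\le b+q_1\operatorname{tr}\Sigma/t.$$

The conditional law of the data given $(S,W)$ depends on $t$ only. Hence $E[F_1Z'W^{-1}\mid S,W]$ is an estimator of $\Delta$. Projection on the row space of $Z$ and Jensen's inequality show that its risk $R$ obeys the same bound. Letting $t\to\infty$ in Lemma 1, we get a $D(S,W)$ with $R(D)\le b$ whenever $\Sigma<\Omega^{-1}$.

*Step 2: removing the order restriction.* The risk of $D(tS,W)/t$ at $(\Sigma,\Omega)$ is $t^{-1}$ times the risk of $D$ at $(t\Sigma,\Omega)$. Also $b(t\Sigma,\Omega)=t\,b(\Sigma,\Omega)$. Letting $t\to0$ in Lemma 1, we may assume that $R(D)\le b$ for all $\Sigma>0$ and $\Omega>0$. Equivalently,
$$E[2\operatorname{tr}DW\Omega-\operatorname{tr}\Sigma^{-1}DWD']\ge\frac nN\operatorname{tr}\Sigma(m\Omega-\mathbf R_j).\tag{4.1}$$

*Step 3: removing $S$.* Let $\Psi=aa'+\varepsilon I$, and give $\Sigma^{-1}$ the prior $\mathcal W_p((\varepsilon\Psi)^{-1},\,p+1+\varepsilon)$. Then $E\Sigma=\Psi$, and
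$$P:=E[\Sigma^{-1}\mid S]=(N+\varepsilon)(S+\varepsilon\Psi)^{-1},\qquad E[P^{-1}]=\theta\Psi,\qquad \theta=\frac{n+\varepsilon}{N+\varepsilon}.$$
Since $b$ is integrable, so is the quadratic term in (4.1). Define $\Phi(W)=(\theta\Psi)^{-1}E[D\mid W]$. This does not involve $\Omega$, because $S$ and $W$ are independent. Expanding the inequality
$$E[\operatorname{tr}P(D-P^{-1}\Phi)W(D-P^{-1}\Phi)'\mid W]\ge0$$
gives $E[\operatorname{tr}PDWD'\mid W]\ge\theta\operatorname{tr}\Psi\Phi W\Phi'$. The average of (4.1) over $\Sigma$ thus implies
$$\theta\operatorname{tr}\Psi\{m\Omega-\mathbf R(\Phi,\Omega)\}\ge\frac nN\operatorname{tr}\Psi(m\Omega-\mathbf R_j).$$
Now $R_a(\Phi'a,\Omega)\le\operatorname{tr}\Psi\,\mathbf R(\Phi,\Omega)$. As $\varepsilon\to0$, we have $\theta\to n/N$ and $\Psi\to aa'$. A last application of Lemma 1 gives $f$. □

**Proof of Proposition 4.** Let $\Phi^*$ and $\Phi$ correspond to the two estimators. By (2.1) and (2.2), Lemma 2 applies to their matrix risks. For $a$ outside one hyperplane, Propositions 2 and 3 force the resulting $f$ to equal $\Phi^*a$ almost everywhere. Hence
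$$a'\mathbf R(\Phi^*,\Omega)a\le a'\mathbf R(\Phi,\Omega)a.$$
By continuity, this holds for all $a$. □

The next lemma is a one-column version of the minimaxity of $(m-p-1)W^{-1}$, which is due to Efron and Morris (1976).

**Lemma 3.** *If $R_{e_1}(f,\Omega)\le(m-\delta)\Omega_{11}$ for all $\Omega>0$, then $\delta\le m-p-1$.*

**Proof.** We may assume that $\delta>0$. Use the prior in the proof of Proposition 2 with $c_i=m-i-1$, so that $w_p=m-p-1$. Subtract (3.7) for $f$ from (3.7) for the estimator $0$. By (3.4) and Minkowski's inequality,
$$\delta(w_p-2\varepsilon_p)J_p\le\delta\int\Omega_{11}\,d\pi\le\int\|f_\pi\|_W^2M\,dZ\le\Big\{\sum_i(w_i+2\varepsilon_i)J_i^{1/2}\Big\}^2.$$
Fix $\varepsilon_1,\dots,\varepsilon_{p-1}$ and let $\varepsilon_p\downarrow0$. By (3.5), $J_1,\dots,J_{p-1}$ stay bounded. On the other hand, $J_p\to\infty$ by monotone convergence, because $\kappa_p=0$ in (3.6). Dividing by $J_p$ gives $\delta\le w_p$. □

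**Proof of Proposition 5.** Such a predictor would be as good as $\widehat\Delta_2^{JS}(A)$ for every orthogonal $A$. Let $u$ be the last column of $A$. The last diagonal element of $U$ satisfies $E[U_{pp}^2]=(n-p+1)/u'\Sigma^{-1}u$. Keeping only the last term of $\Xi_A$, we get
$$R(\widehat\Delta_0)-R(\widehat\Delta_2^{JS}(A))\ge(m-p-1)(\eta_p-1/N)(n-p+1)\,\frac{u'\Omega u}{u'\Sigma^{-1}u}.$$
The maximum of the last ratio over $u$ is the largest eigenvalue of $\Delta$, which is at least $\operatorname{tr}\Delta/p$. So the predictor satisfies the hypothesis of Lemma 2 with $\mathbf R_1=\mathbf R_2=(p+1-\delta')\Omega$, for some constant $\delta'>0$. Taking $a=e_1$ contradicts Lemma 3. □

## 5 Choosing the Coordinate System from the Data

By Corollary 2, no rule can match every system for the first estimator. We now look for rules that at least keep the improvement over $\widehat\Delta_0$.

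### 5.1 A rule that preserves dominance

Let $\Phi_A$ denote $\Phi_c$ in the system $A$, with $c_i=m-i-1$. With the convention $d_{p+1}^{-1}=0$, define
$$\phi_A(W)=\sum_{i=1}^pw_i\log|A_i'WA_i|,\qquad \psi_A(S)=\sum_{i=1}^p(d_i^{-1}-d_{i+1}^{-1})\log|A_i'SA_i|.$$
Write $\nabla$ for the gradient with respect to a symmetric matrix, so that $d\phi=\operatorname{tr}(\nabla\phi\,dW)$. Then
$$\nabla\phi_A=\Phi_A,\qquad \nabla\psi_A=\widehat\Sigma_A^{-1}.$$
A posterior mean of $\Omega$ is $-2\nabla$ of the logarithm of the marginal density of $Z$. Thus $e^{-\phi_A/2}$, and likewise $e^{-\psi_A/2}$, play the role of marginal densities.

Let $\mathcal A$ be any nonempty compact set of nonsingular matrices. Let $\widehat A_1$ maximize $\phi_A(W)$ and let $\widehat A_2$ maximize $\psi_A(S)$ over $\mathcal A$. In other words, we select the system with the *smallest* pseudo-marginal density.

**Proposition 6.** *The estimators $\widehat\Delta_1^{JS}(\widehat A_1)$ and $\widehat\Delta_2^{JS}(\widehat A_2)$ are uniquely defined almost everywhere, and have strictly smaller risk than $\widehat\Delta_0$ at every parameter value. The corresponding predictors have the same property in the fixed effects model, where the $\alpha_i$ are unknown constants with $\sum_i\alpha_ib_i'=0$.*

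When $\mathcal A$ is the set of permutation matrices, $\widehat A_1$ orders the responses so as to maximize the product of the leading principal minors of $W$.

When $\mathcal A$ is the orthogonal group, all the minors are maximized simultaneously by the eigenvectors, taken in decreasing order of the eigenvalues. The two estimators are then the Stein type estimators $\widehat\Delta_1^S$ and $\widehat\Delta_2^S$ of KS. Their Corollaries 3 and 4 are therefore special cases of Proposition 6.

**Remark 2.** Selection usually adds a positive term to the unbiased estimator of risk, as in the search degrees of freedom of Tibshirani (2015). Here the term is nonpositive. This reflects the classical fact that a minimum of superharmonic functions is superharmonic. George (1986) used instead the corresponding fact for mixtures.

### 5.2 Failure of the opposite rule

Let $p=2$, and suppose that $\Sigma=\sigma I$ and that $\Sigma_2$ is diagonal. By Proposition 1, the better order puts first the response with the *smaller* diagonal element of $\Sigma_2$. This suggests putting first the response with the smaller $W_{jj}$, which is also the order with the larger pseudo-marginal density. Proposition 6 prescribes the reverse.

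**Proposition 7.** *Let $p=2$, $\Sigma_2=I$ and $\Sigma=\sigma I$ with $0<\sigma<1$. Put*
$$\tau_m=(2m-5)\frac{\Gamma((m-1)/2)}{\sqrt\pi\,\Gamma(m/2)},$$
*which exceeds one. Then $R(\widehat\Delta_0)-R(\widehat\Delta_1^{JS}(A))$ equals $n\sigma/\{N(m-2)\}$ times*

- $1$, *for either fixed order;*
- $1+\tau_m$, *if the response with the larger $W_{jj}$ is put first;*
- $1-\tau_m$, *if the response with the smaller $W_{jj}$ is put first.*

The natural attempt to estimate the better order thus fails to dominate $\widehat\Delta_0$, for every $m\ge4$. At the same parameter, the rule of Proposition 6 multiplies the improvement by $1+\tau_m\sim\sqrt{8m/\pi}$.

### 5.3 Proofs

**Proof of Proposition 6.** It suffices to treat fixed effects. The mixed model follows by averaging over $\mu=E[Z\mid\alpha_1,\dots,\alpha_k]$. In the fixed effects model, the columns of $Z$ have covariance $\Sigma$, and
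$$rR_m-pk=E[\operatorname{tr}\Sigma^{-1}\widehat\Delta W\widehat\Delta'-2\operatorname{tr}\Sigma^{-1}\widehat\Delta Z(Z-\mu)'].\tag{5.1}$$

The function $\max_A\phi_A$ is locally Lipschitz, and hence differentiable almost everywhere. At a point of differentiability, every maximizer $A$ has $\Phi_A=\nabla\max_B\phi_B$. The same argument applies to $\psi_A$, and this proves uniqueness.

To avoid discontinuities, we smooth the selection by exponential weights, which are differentiated as in Leung and Barron (2006). Let $\nu$ be a probability measure with support $\mathcal A$. For $\lambda>0$, select $A$ at random with $\nu$-density $q_A\propto e^{\lambda\phi_A}$. A bar denotes the average over this selection.

Since $\nabla q_A=\lambda q_A(\Phi_A-\overline\Phi)$, we have
$$\operatorname{div}(q_A\Phi_AZ)=q_A\operatorname{div}(\Phi_AZ)+2\lambda q_A(\Phi_A-\overline\Phi)W\Phi_A.$$
Stein's identity applies, because the derivatives involved are bounded by a multiple of $\operatorname{tr}W^{-1}$, uniformly in $A$. This bound is integrable, and the set where $W$ is singular has codimension $m-p+1\ge3$. Taking the expectation over $S$ and using Proposition 1, we find that (5.1) for the randomized rule equals
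$$-\frac nN\operatorname{tr}\Sigma\,E\Big[(m-p-1)^2W^{-1}+\sum_{i<p}\overline{V_i}+4\lambda\,\overline{(\Phi_A-\overline\Phi)W(\Phi_A-\overline\Phi)}\Big].$$
The first term alone gives the value for $\widehat\Delta_0$, and the last term is nonnegative definite. So the improvement in $rR_m$ is at least
$$\frac nN\,E\big[\min_{A\in\mathcal A}\operatorname{tr}\Sigma V_1\big]>0,$$
whatever the value of $\lambda$. As $\lambda\to\infty$, the selection concentrates on the maximizers. Since $0\le\Phi_A\le(m-2)W^{-1}$, dominated convergence proves the first assertion.

For an estimator $(m-p-1)\widehat\Sigma(S)W^{-1}$, Stein's identity turns (5.1) into
$$-(m-p-1)^2\operatorname{tr}\big\{E[W^{-1}]\,E[2\widehat\Sigma-\widehat\Sigma\Sigma^{-1}\widehat\Sigma]\big\}.$$
For $\widehat\Delta_0$, the second expectation is $E[S/N]$. Now take $q_A\propto e^{\lambda\psi_A}$. We use the identity of Stein (1977) and Haff (1979),
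$$E[\operatorname{tr}F\Sigma^{-1}]=E[(n-p-1)\operatorname{tr}FS^{-1}+2\operatorname{tr}\nabla F],$$
with $F=q_A\widehat\Sigma_Aaa'\widehat\Sigma_A$ and $a$ arbitrary. It applies because $n\ge p+2$, $F$ is bounded by a polynomial in $\operatorname{tr}S$, and its derivatives are bounded by such a polynomial times $\operatorname{tr}S^{-1}$.

The terms not involving $\nabla q_A$ equal $q_A$ times a function of $S$. That function is identified by putting $q_A=1$ and using (2.3) and the completeness of $S$. Hence
$$E[q_A(2\widehat\Sigma_A-\widehat\Sigma_A\Sigma^{-1}\widehat\Sigma_A)]=E[q_A(S/N+\Xi_A)-2\widehat\Sigma_A(\nabla q_A)\widehat\Sigma_A].$$
Here $\nabla q_A=\lambda q_A\int q_B(\widehat\Sigma_A^{-1}-\widehat\Sigma_B^{-1})\,\nu(dB)$, so that
$$-\int\widehat\Sigma_A(\nabla q_A)\widehat\Sigma_A\,\nu(dA)=\lambda\iint q_Aq_B(\widehat\Sigma_A-\widehat\Sigma_B)\widehat\Sigma_B^{-1}(\widehat\Sigma_A-\widehat\Sigma_B)\,\nu(dA)\,\nu(dB)\ge0.$$
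The improvement in $rR_m$ is therefore at least
$$(m-p-1)^2E\big[\min_{A\in\mathcal A}\operatorname{tr}\{E(W^{-1})\,\Xi_A\}\big]>0.$$
Since $0\le\widehat\Sigma_A\le d_pS$, we may again let $\lambda\to\infty$. □

**Proof of Proposition 7.** If response $j$ is put first, then $\Phi=(m-3)W^{-1}+e_je_j'/W_{jj}$. Expanding (2.2) shows that, for any rule selecting $j$, the improvement is
$$\frac{n\sigma}N\big\{2-(2m-5)E[1/W_{jj}]\big\}.$$
The variables $W_{11}$ and $W_{22}$ are independent $\chi^2_m$. For fixed $j$, the expectation is $1/(m-2)$. Put $\delta_m=\tau_m/(2m-5)$. With independent chi-square variables,
$$E\Big[\frac1{\min(W_{11},W_{22})}\Big]=\frac{2P(\chi^2_{m-2}<\chi^2_m)}{m-2}=\frac{1+\delta_m}{m-2},$$
by the recurrence relation for the incomplete beta function at $1/2$. The corresponding expectation for the maximum is therefore $(1-\delta_m)/(m-2)$. This gives the three values.

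Finally, $\delta_m=E|\xi_1|$ for $\xi$ uniform on the unit sphere of $\mathbb R^{m-1}$. Hence $\delta_m>E\xi_1^2=1/(m-1)$, and $\tau_m>1$ for $m\ge4$. □

## 6 Concluding Remarks

The admissibility of $\widehat\Delta_1^{JS}$ and $\widehat\Delta_1^{EM}$ is relative to $\mathcal C$, and does not extend to all estimators. In the spirit of Section 5.2 of KS, one may replace either estimator $\widehat\Delta$ by $I$ whenever $(\widehat\Delta-I)W$ has a positive definite symmetric part. This event has positive probability, and on it the loss falls by
$$\operatorname{tr}(\widehat\Delta-I)'\Sigma^{-1}(\widehat\Delta-I)W+2\operatorname{tr}(\Sigma^{-1}-\Omega)(\widehat\Delta-I)W>0.$$
Corollary 2 shows that every improvement on $\widehat\Delta_1^{JS}$, by truncation or otherwise, must still depend on the coordinate system.

Our results for $\widehat\Delta_2^{JS}$ are less complete. Proposition 5 excludes orthogonally equivariant improvements. We have not determined whether a predictor can match it in two given systems, nor whether it is admissible among estimators of the form $\widehat\Sigma(S)W^{-1}$.
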